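# A sharp analysis of Horvitz–Thompson estimation under the independent set design for network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independent set design of Karwa and Airoldi (2018) targets the direct effect under network interference. It selects egos with the random greedy algorithm, randomizes treatment among them, and weights their outcomes by inverse propensity scores. We determine the worst-case accuracy of this strategy. For $n$ units, bounded outcomes and maximum degree $\Delta$, its variance is $O(\Delta^3/n)$, and the cube cannot be improved. There are networks on which the Horvitz–Thompson estimator, the Hájek estimator, and every estimator that is a sum of unit-level terms, biased or not, have mean squared error of order at least $\min\{1,\Delta^3/n\}$. The strategy is uniformly consistent exactly when the degree, maximum or average, is $o(n^{1/3})$. The cause is long-range dependence among the egos: on every bipartite network, the difference between the numbers of egos on the two sides has variance equal to the number of edges. The loss can be avoided without changing the design, by weighting each ego by the number of units it deleted.

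## 1 Introduction

When units interfere through a network, the direct effect of a treatment compares two outcomes of each unit, both taken with all of its neighbors in control. Classical designs reveal these outcomes with a probability that is exponentially small in the degree.

Karwa and Airoldi (2018, Section 6.2) proposed a remedy. Choose a unit at random, call it an *ego*, delete it together with its neighbors, and repeat until no unit is left. Then randomize treatment among the egos only, and use the Horvitz–Thompson (HT) estimator or a variant. This *independent set design* was the best design for the direct effect in their simulations.

If all degrees are at most $\Delta$, each unit becomes an ego with probability at least $1/(\Delta+1)$. This suggests a variance of order $\Delta/n$, but the suggestion ignores dependence. An ego removes its neighbors, which helps their neighbors to become egos, and so on through the network. We ask how much this cascade costs, and whether any fixed weighting of the units can avoid the cost.

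**Related work.** HT estimation under interference was developed by Aronow and Samii (2017). Other designs for direct effects appear in Jagadeesan et al. (2020) and Cai et al. (2024). Kandiros et al. (2024) observed that the greedy design had no variance analysis. They built a different strategy with variance $O(\lambda/n)$, where $\lambda\le\Delta$ is the largest eigenvalue of the network. Kandiros et al. (2026) and Karwa and Airoldi (2026) study the minimax risk over all designs. Closest to our question, Karwa et al. (2026) construct independent set designs with variance bounds polynomial in $\Delta$. For the greedy rule run to completion, we know of no earlier determination of the exponent, and of no lower bound of larger order than $\Delta/n$.

For the size of the random greedy independent set, Gamarnik and Goldberg (2010) proved the variance bound $9\Delta^2e^{(\Delta-1)^3}n$. Shaikh (2026) showed that in a triangle-free graph the variance is at most the number of edges, using the stability theorem of Censor-Hillel et al. (2016). Our upper bound adapts that argument to weights and triangles. Most of our work goes into the matching lower bound.

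### 1.1 Summary of contributions and organization

Section 2 gives an overview and Section 3 fixes notation. Proofs are in the Appendix.

*Upper bounds:* Section 4.1 bounds the error of HT on every network.

*Bipartite networks:* Section 4.2 finds the risk of HT, with its leading constant, on regular bipartite networks of large girth.

*Lower bounds:* Section 4.3 shows that the cubic rate is sharp for a large class of estimators, and locates the threshold for consistency.

*Improved weights:* Section 5 recovers the rate $\Delta/n$ under the same design.

## 2 Overview of the main results: a failure and its repair

Call an estimator *additive* if it is a sum over units of arbitrary functions of each unit's own data. Let $\mathcal R(\hat\beta,G)$ be the largest mean squared error of $\hat\beta$ under the independent set design on $G$, over outcomes in $[-1,1]$. Let $\mathcal G(n,\Delta)$ be the set of graphs on $n$ units with maximum degree at most $\Delta$.

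**Theorem 2.1.** *For all integers $n\ge4$ and $1\le\Delta<n$, up to absolute constants,*
$$
\max_{G\in\mathcal G(n,\Delta)}\ \inf_{\hat\beta\text{ additive}}\mathcal R(\hat\beta,G)\asymp\min\Big\{1,\frac{\Delta^3}{n}\Big\},
\qquad
\max_{G\in\mathcal G(n,\Delta)}\ \inf_{\hat\beta}\mathcal R(\hat\beta,G)\asymp\frac{\Delta}{n}.
$$
*The HT estimator attains the first rate when $\Delta^3\le n$. An explicit linear unbiased estimator attains the second.*

**Source of the cube.** On a regular bipartite network, the imbalance of egos between the two sides has variance $n\Delta/2$, however few egos there are. If each ego receives a weight of order $\Delta/n$, this imbalance contributes a variance of order $\Delta^3/n$.

**Obstacles to a lower bound.** A large imbalance is harmful only when the propensity scores are small. They equal $1/2$ on $K_{\Delta,\Delta}$, and are still about $\log\Delta/\Delta$ on graphs of large girth. We need a network with only $O(\Delta^3)$ units in which the full fluctuation reaches units whose scores are $O(1/\Delta)$. We obtain one by attaching suitable gadgets to a random bipartite graph.

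## 3 Revisiting the independent set design

### 3.1 Potential outcomes and the estimand

Let $G$ be a known simple graph on $n$ units, with $m$ edges, degrees $d_i\le\Delta$, and average degree $\bar d=2m/n$. Under an assignment $\mathbf z\in\{0,1\}^n$, unit $i$ has outcome $Y_i(z_i,e_i)$. The exposure $e_i$ is a function of the neighbors' treatments, and equals $0$ when none of them is treated. The table of potential outcomes is fixed. We call it *bounded* if its entries lie in $[-1,1]$. Put
$$
\beta_i=Y_i(1,0)-Y_i(0,0),\qquad \sigma_i=Y_i(1,0)+Y_i(0,0).
$$
The estimand is the direct effect $\beta=n^{-1}\sum_i\beta_i$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2 The design

For a set $R$ of units, let $N_R(v)$ be the set of neighbors of $v$ in $R$. Write $d_R(v)=|N_R(v)|$ and $N_R[v]=N_R(v)\cup\{v\}$.

Start with $R$ equal to the population. Choose $v\in R$ uniformly, declare it an ego, and delete $N_R[v]$ from $R$. Repeat until $R$ is empty. We call this sequence of choices the *run*. Equivalently, give the units independent uniform arrival times $T_i\in[0,1]$, and accept a unit on arrival if none of its neighbors has been accepted.

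Let $X_i$ indicate that $i$ is an ego, and let $\pi_i=\mathbb EX_i$. A unit that arrives before all its neighbors is an ego, so $\pi_i\ge1/(d_i+1)$.

Write $Z_i$ and $E_i$ for the realized treatment and exposure. Units that are not egos receive control. We assume that, given the run, the signs $\varepsilon_i=2Z_i-1$ of the egos have mean zero and a covariance matrix of norm at most $2$. This covers independent fair coins. It also covers complete randomization of half of the egos, with the half rounded by a fair coin.

### 3.3 Estimators

Consider weights $W_i$ that are determined by the run, vanish off the egos, and have mean one. Define
$$
\hat\beta_W=\frac2n\sum_iW_i\varepsilon_iY_i^{obs}=\frac1n\sum_iW_i(\beta_i+\varepsilon_i\sigma_i).
$$
Conditioning on the run shows that $\hat\beta_W$ is unbiased and that
$$
\operatorname{Var}\Big(\sum_iW_i\beta_i\Big)\le n^2\operatorname{Var}(\hat\beta_W)\le\operatorname{Var}\Big(\sum_iW_i\beta_i\Big)+2\sum_i\sigma_i^2\,\mathbb EW_i^2. \tag{1}
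$$
The HT estimator $\hat\beta_{HT}$ uses $W_i=X_i/\pi_i$. The Hájek estimator is the difference between the $1/\pi_i$-weighted means of the treated egos and the control egos, with $0/0=0$.

**Definition 1 (Additive estimators).** An estimator is additive if it equals $\sum_ih_i(X_i,Z_i,E_i,Y_i^{obs})$ for some functions $h_i$, which may depend on $G$.

This class contains HT, its version that also uses unexposed non-egos, and all versions with trimmed or shrunken fixed weights. It also contains the generalized difference estimators of Karwa and Airoldi (2018, Section 5.3).

## 4 Analytical insights for the Horvitz–Thompson estimator

### 4.1 Upper bounds on every network

Fix numbers $y_i\in[-1,1]$. Let $\mu(R)$ be the expected sum of the $y_i$ over the egos when the algorithm is run on the subgraph induced by $R$.

**Lemma 4.1.**

*(a) For $v\in R$, $|\mu(R)-\mu(R\setminus\{v\})|\le1$.*

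*(b) $\operatorname{Var}(\sum_iy_iX_i)\le2m$. If $G$ has no triangle, the variance is at most $m$.*

*(c) If $G$ is bipartite, with $y_i=1$ on one side and $y_i=-1$ on the other, then $\operatorname{Var}(\sum_iy_iX_i)=m$.*

Part (a) is due to Censor-Hillel et al. (2016). Part (b) extends Proposition 6 of Shaikh (2026).

**Theorem 4.2.** *For every graph and every bounded table,*
$$
\operatorname{Var}(\hat\beta_{HT})\le\frac{8(\bar d+1)(\Delta+1)^2}{n},
\qquad
\mathbb E|\hat\beta_{HT}-\beta|\le7\Big(\frac{(\bar d+1)^3}{n}\Big)^{1/4}.
$$

The second bound allows hubs of any degree.

### 4.2 Bipartite networks

**Proposition 4.3.** *Let $G$ be bipartite, with smallest and largest propensity scores $\pi_{\min}$ and $\pi_{\max}$. Then*
$$
\frac{2\bar d}{\pi_{\max}^2}\le n\,\mathcal R(\hat\beta_{HT},G)\le\frac{2\bar d}{\pi_{\min}^2}+\frac{8}{\pi_{\min}}.
$$

**Example 1.** Fix $\Delta\ge3$. On $\Delta$-regular graphs whose girth tends to infinity, the $\pi_i$ converge uniformly to $\frac12\big(1-(\Delta-1)^{-2/(\Delta-2)}\big)$ (Gamarnik and Goldberg, 2010, Theorems 4 and 7). Hence, on *every* $\Delta$-regular bipartite network whose girth is large enough in terms of $\Delta$,
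$$
\mathcal R(\hat\beta_{HT},G)=(2+o(1))\frac{\Delta^3}{n\log^2\Delta}\qquad(\Delta\to\infty).
$$
For $\Delta=100$ the risk is about $10^5/n$. The unfavorable table is simple: treatment helps one side of the network and harms the other.

### 4.3 Lower bounds and the threshold for consistency

Example 1 loses a logarithmic factor and needs a very large population. The next result removes both limitations.

**Proposition 4.4.** *There is $c_0>0$ such that the following holds for every sufficiently large integer $r$, with $D=r^2$. There are a graph $H$, with at most $4D^3$ vertices and maximum degree at most $102D$, and numbers $y_i\in[0,1]$, such that*
$$
\mathbb E\Big|\sum_{i\in H}y_i\Big(\frac{X_i}{\pi_i}-1\Big)\Big|\ge c_0D^3.
$$

**Theorem 4.5.** *Let $n\ge4$, $1\le\Delta<n$ and $\delta=\min\{1,\Delta^3/n\}$. There is $G\in\mathcal G(n,\Delta)$ with the following properties.*

*(a) Every additive estimator has $\mathcal R(\hat\beta,G)\ge c\delta$.*

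*(b) For some bounded table, the HT and Hájek estimators each satisfy $\mathbb P(|\hat\beta-\beta|\ge c\sqrt\delta)\ge c$.*

Theorems 4.2 and 4.5(b) together give the threshold.

**Corollary 4.6.** *The HT estimator is consistent, uniformly over bounded tables and graphs of maximum degree at most $\Delta_n$, if and only if $\Delta_n=o(n^{1/3})$. The same holds with average degree in place of maximum degree.*

## 5 Replacing the Horvitz–Thompson weights

By Theorem 4.5, a better weight must use information beyond the unit's own data. The run supplies it. For an ego $i$, let $W_i$ be the number of units deleted in the step at which $i$ was chosen, counting $i$ itself. Set $W_i=0$ for the other units, and call the resulting estimator $\hat\beta_{del}$.

**Theorem 5.1.** *These weights have mean one. For all real $y$,*
$$
\operatorname{Var}\Big(\sum_iW_iy_i\Big)\le\sum_{ij\in E(G)}(y_i-y_j)^2.
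$$
*Consequently $\hat\beta_{del}$ is unbiased and $\mathcal R(\hat\beta_{del},G)\le8(\bar d+1)/n$.*

The estimator needs no propensity scores. In Example 1 with $\Delta=100$, its risk is at most $808/n$.

**Remark 1.** The deleted sets are the clusters of the Pivot algorithm (Ailon et al., 2008). Weights that depend on the order of selection go back to Raj (1956), and mean-preserving transfers between units underlie the splitting method of Deville and Tillé (1998). As in Murthy (1957), replacing $W_i$ by $\mathbb E[W_i\mid\mathbf Z]$ preserves unbiasedness and cannot increase the variance. So the same bound is attained by an estimator of the form $\sum_iw_i(\mathbf Z)Y_i^{obs}$.

## 6 Discussion

Under the independent set design, the number of egos is a poor guide to the precision of HT. In the worst case the dependence among egos costs a factor of order $\Delta^2$. Trimming, shrinkage and normalization do not remove this cost, whereas recording the number of deletions at each step does.

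These results concern worst cases and growing degrees, so they are compatible with the favorable simulations of Karwa and Airoldi (2018) on very sparse graphs. We have not optimized the constant in Theorem 4.5. It remains open to characterize the individual networks on which HT attains the rate $\Delta/n$.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

(a) Write $R_u=R\setminus N_R[u]$. Conditioning on the first ego gives $|R|\mu(R)=\sum_{u\in R}(y_u+\mu(R_u))$. Subtract the same identity for $R\setminus\{v\}$. The terms with $u\in N_R(v)$ cancel, and we obtain
$$
|R|\big(\mu(R)-\mu(R\setminus\{v\})\big)=\big[y_v+\mu(R_v)-\mu(R\setminus\{v\})\big]+\sum_{u\in R_v}\big[\mu(R_u)-\mu(R_u\setminus\{v\})\big].
$$
By induction on $|R|$, the first bracket has absolute value at most $1+d_R(v)$, and the sum has absolute value at most $|R|-1-d_R(v)$.

(b) Consider the Doob martingale of $\sum_iy_iX_i$ along the run. When $v$ is chosen from $R$, its increment is
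$$
y_v+\mu(R_v)-\mu(R)=\mu(R\setminus N_R(v))-\mu(R).
$$
By (a), this is at most $d_R(v)$ in absolute value. Let $E(R)$ be the set of edges inside $R$. The conditional variance of the increment is at most
$$
\frac1{|R|}\sum_{v\in R}d_R(v)^2=\sum_{uv\in E(R)}\frac{d_R(u)+d_R(v)}{|R|}. \tag{2}
$$
An edge $uv\in E(R)$ disappears at this step with probability
$$
|N_R(u)\cup N_R(v)|\,/\,|R|. \tag{3}
$$
This is at least half of the corresponding term of (2), and equals that term if there are no triangles. Each edge disappears exactly once. Summing over the steps and taking expectations proves (b).

(c) Here $\sum_{v\in R}\sum_{u\in N_R(v)}y_u=\sum_{uv\in E(R)}(y_u+y_v)=0$. The recursion in (a) then gives $\mu(R)=\sum_{i\in R}y_i$ by induction. So every increment equals $\pm d_R(v)$, and the triangle-free bound holds with equality. ∎

### A.2 Proofs of Theorem 4.2 and Proposition 4.3

Fix $L\ge1$. Split $\hat\beta_{HT}-\beta$ into the contribution of the units with $d_i+1\le L$ and that of the rest. Both parts have mean zero.

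In the first part, $|\beta_i/\pi_i|\le2L$ and $\sigma_i^2\,\mathbb EW_i^2\le4L$. By (1) and Lemma 4.1(b), its variance is at most
$$
\frac{8mL^2+8nL}{n^2}\le\frac{8(\bar d+1)L^2}{n}.
$$
Taking $L=\Delta+1$ gives the variance bound.

The second part involves at most $n(\bar d+1)/L$ units, each contributing at most $4/n$ in mean absolute value. Hence
$$
\mathbb E|\hat\beta_{HT}-\beta|\le L\sqrt{8(\bar d+1)/n}+4(\bar d+1)/L.
$$
Taking $L=(n(\bar d+1))^{1/4}$ completes the proof of Theorem 4.2.

The upper bound in Proposition 4.3 follows from (1) and the triangle-free case of Lemma 4.1(b). For the lower bound, take $Y_i(1,0)=-Y_i(0,0)=\pm\pi_i/\pi_{\max}$, with the sign given by the side of $i$, and use Lemma 4.1(c). ∎

### A.3 Proof of Proposition 4.4

Put $p=D^{-2}$ and $g=\lfloor D^2/100\rfloor$. All limits are as $r\to\infty$. Build a random graph $H$ as follows.

- The *core* has a left and a right side, whose sizes are independent Poisson variables of mean $D^3$. Each left–right pair is joined with probability $1-e^{-p}$.
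- There are $g$ disjoint *gadgets*. Each is a complete $r$-partite graph, and each of its parts consists of $r$ *probes* and $100r$ *gates*. A gadget therefore has $D$ probes.
- Each probe–core pair is joined with probability $1-e^{-p/4}$.

The random edges are independent, and there are no other edges. By Chernoff bounds and a union bound, $H$ has at most $4D^3$ vertices and maximum degree at most $102D$ with probability $1-o(1)$.

In this subsection $\mathbb P$ and $\mathbb E$ average over both $H$ and the arrival times, and $\pi_i=\mathbb E[X_i\mid H]$. Let $Q$ be the number of accepted probes. Steps 1–3 show that $Q/g$ does not concentrate. Step 4 shows that probes have propensity scores of order $1/D$. Step 5 fixes the graph.

#### Step 1: The probes only slow down the core

When a vertex arrives, reveal its edges to the vertices already accepted. No pair is examined twice. Suppose that $a$ left vertices, $b$ right vertices and $q$ probes have been accepted. Left and right vertices are then accepted at rates $D^3e^{-pb}e^{-pq/4}$ and $D^3e^{-pa}e^{-pq/4}$. An arriving probe has no accepted core neighbor with probability $e^{-p(a+b)/4}$.

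The factor $e^{-pq/4}$ is common to both rates, so it acts as a change of time. Let the *core chain* $(a_s,b_s)_{s\ge0}$ start at $(0,0)$, with $a$ and $b$ increasing by one at rates $D^3e^{-pb}$ and $D^3e^{-pa}$. Define
$$
A_s=De^{-pa_s},\quad B_s=De^{-pb_s},\quad U_s=\sqrt{A_sB_s},\quad M_s=A_s-B_s,\quad \Gamma_s=\int_0^s(A_\tau+B_\tau)\,d\tau.
$$
Note that $U$ is nonincreasing. Give each probe a uniform variable $V_i\in[0,1]$. Take the core chain, the $V_i$, and the arrival times in the gadgets to be independent.

The acceptances in the gadgets and the counts in the core can now be generated as follows. Let $q(t)$ be the number of probes accepted by time $t$. At time $t$ the core counts are $(a_{s(t)},b_{s(t)})$, where
$$
s(t)=\int_0^te^{-pq(\tau)/4}\,d\tau\le t. \tag{4}
$$
A gate is accepted if none of its neighbors has been accepted. A probe $i$ is accepted if none of its gadget neighbors has been accepted and $V_i\le\sqrt{U_{s(T_i)}/D}$. This gives the correct law by the Markov property, because $q$ is constant between gadget arrivals.

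#### Step 2: The core chain

**Lemma A.1.**

*(i) There is an event $\Omega_0$, determined by the core chain and of probability at least $1-2/D$, on which $e^{\Gamma_s/2}\ge Ds/2$ and $U_s\le4/s$ for all $s\in(0,1]$.*

*(ii) $\mathbb P(U_1\ge1/12)\ge3/4-2/D$.*

*(iii) For every $\eta>0$, $\liminf\mathbb P\big(\int_0^1\sqrt{U_s}\,ds\le\eta\big)>0$.*

*Proof.* (i) The count $a+b$ increases at rate $D^2(A+B)$. So $p(a_s+b_s)-\Gamma_s$ is a martingale, and its second moment at time $1$ is $p\,\mathbb E\Gamma_1\le2/D$. Let $\Omega_0$ be the event that it stays in $[-1,1]$ up to time $1$. The maximal inequality gives $\mathbb P(\Omega_0)\ge1-2/D$.

Put $\phi_s=e^{\Gamma_s/2}$. On $\Omega_0$ we have $D/2\le\phi_sU_s\le2D$. Also $\phi'=\phi(A+B)/2=\phi\sqrt{U^2+M^2/4}$ between jumps. Hence, on $\Omega_0$,
$$
\max\{D/2,\ \phi|M|/2\}\le\phi'\le2D+\phi|M|/2. \tag{5}
$$
The lower bound gives $\phi_s\ge Ds/2$, and then $U_s\le2D/\phi_s\le4/s$.

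(ii) Both $A$ and $B$ have drift $-D^2(1-e^{-p})AB$. So $M$ is a martingale, with $M_0=0$ and jumps of size at most $1/D$. Its squared jumps form two geometric series, whose sum is
$$
[M]_s=\tanh(p/2)\,(2D^2-A_s^2-B_s^2)\le1. \tag{6}
$$
Thus $\sup_{s\le1}|M_s|\le2$ with probability at least $3/4$. If $\Omega_0$ also holds, (5) gives $\phi'\le2D+\phi$. Then $\phi_1\le e+2D(e-1)\le6D$, so $U_1\ge D/(2\phi_1)\ge1/12$.

(iii) Fix $s_0\in(0,1/2)$ and $K>0$. By (i) and (6), $A_{s_0}+B_{s_0}\le2U_{s_0}+|M_{s_0}|$ is bounded in probability. So $[M]_{s_0}\to1$ in probability and in mean.

We use the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) in the following form. If the differences in a martingale array are bounded by constants tending to zero, and their sums of squares tend to $1$ in probability, then the row sums converge in law to $N(0,1)$. Apply it to the jumps of $M$ up to time $s_0$, of which there are at most $3D^3$ with probability $1-o(1)$. It shows that $M_{s_0}$ converges in law to $N(0,1)$.

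Moreover, Doob's inequality and (6) give
$$
\mathbb E\sup_{s_0\le s\le1}(M_s-M_{s_0})^2\le4\big(1-\mathbb E[M]_{s_0}\big)\to0.
$$
Therefore, with probability bounded away from zero, $\Omega_0$ holds and $|M_s|\ge2K$ throughout $[s_0,1]$. On this event (5) gives $\phi_{2s_0}\ge(Ds_0/2)e^{Ks_0}$, so $U_s\le(4/s_0)e^{-Ks_0}$ for $s\ge2s_0$. Using (i) for $s\le2s_0$, we get
$$
\int_0^1\sqrt{U_s}\,ds\le4\sqrt{2s_0}+2s_0^{-1/2}e^{-Ks_0/2}.
$$
Choose $s_0$ small and then $K$ large. ∎

#### Step 3: The number of accepted probes

**Lemma A.2.** *For large $r$, $\mathbb E|Q-\mathbb EQ|\ge cg$.*

*Proof.* Call a probe *free* if the first arrival in its gadget is a gate in its own part. That gate is accepted and blocks all the other parts. Hence
$$
Q\ge Q^-:=\#\big\{\text{free probes }i:\ V_i\le\sqrt{U_1/D}\big\}.
$$
A probe is free with probability $100/(101r)\ge1/(2r)$.

Call a probe *open* if the first arrival in its part precedes every gate in the other parts of its gadget. An accepted probe is open. Indeed, a gate of another part that precedes the probe's whole part is either accepted, or rejected because of an accepted vertex in a third part. In both cases the probe is blocked. A union bound over the vertices of the part gives
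$$
\mathbb P(i\text{ is open}\mid T_i=t)\le(1-t)^{100r(r-1)}+\frac{101r}{100r(r-1)}\le e^{-50Dt}+\frac4r. \tag{7}
$$
Define
$$
Q^+:=\#\big\{\text{open probes }i:\ V_i\le\sqrt{U_{T_i/2}/D}\big\}.
$$
We claim that
$$
Q^+<2D^2\quad\Longrightarrow\quad Q\le Q^+\ \text{ and }\ s(t)\ge t/2\ \text{ for all }t. \tag{8}
$$
Suppose that every probe accepted before time $t$ is counted by $Q^+$. Then the integrand in (4) is at least $e^{-1/2}$ before $t$, so $s(t)\ge t/2$. A probe accepted at time $t$ is therefore also counted by $Q^+$. Induction over the arrivals proves (8). The same argument works if $q$ is replaced by $q+1$ in (4).

There are $gD$ probes and $r=\sqrt D$. Conditionally on the core chain, therefore,
$$
\mathbb E[Q^-\mid\text{core}]\ge\frac g2\sqrt{U_1},
\qquad
\mathbb E[Q^+\mid\text{core}]\le g\Big(\frac1{50}+8\int_0^1\sqrt{U_s}\,ds\Big). \tag{9}
$$
Given the core chain, each of $Q^\pm$ is a sum of $g$ independent variables in $[0,D]$, one per gadget. Its conditional variance is thus at most $D$ times its conditional mean.

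Since $D=o(g)$, we can apply Chebyshev's inequality. Lemma A.1(ii) and $\frac12\sqrt{1/12}>\frac18$ give $\liminf\mathbb P(Q\ge g/8)\ge3/4$. On the event of Lemma A.1(iii) with $\eta=1/400$, the conditional mean of $Q^+$ is at most $g/25$. With (8), this gives $\liminf\mathbb P(Q\le g/16)>0$. On at least one of these two events, $|Q-\mathbb EQ|\ge g/32$. ∎

We record one more consequence of (9). On $\Omega_0$ we have $\int_0^1\sqrt{U_s}\,ds\le4$, so $\mathbb E[Q^+\mid\text{core}]\le33g\le0.33D^2$. Chebyshev's inequality then gives $\mathbb P(Q^+>D^2\mid\text{core})\le1/D$. A single gadget contributes at most $D$ to $Q^+$, and its arrival times are independent of the core chain and of the other gadgets. Hence, for any values $\omega$ of the arrival times in one gadget,
$$
\mathbb P\big(\Omega_0\cap\{Q^+<2D^2\}\mid\omega\big)\ge1-3/D. \tag{10}
$$

#### Step 4: The propensity scores of the probes

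**Lemma A.3.** *Every probe $o$ satisfies $\mathbb E\pi_o^2\le C/D^2$.*

*Proof.* Fix the arrival times $\omega$ in the gadget of $o$, and write $t=T_o$. Let $J$ be the set of core neighbors of $o$. Let $F$ be the probability, given $H$ and $\omega$, that no vertex of $J$ is accepted before time $t$. We show that
$$
\mathbb E[F^2\mid\omega]\le\frac{14}{Dt}. \tag{11}
$$

Run the algorithm on $H-J$ during $[0,t)$, with the same arrival times. For $j\in J$, let $\theta_j$ be the first time at which this run accepts a neighbor of $j$, with $\theta_j=t$ if it accepts none. The runs on $H$ and $H-J$ agree until a vertex of $J$ is accepted. So no vertex of $J$ is accepted before $t$ exactly when $T_j\ge\theta_j$ for all $j\in J$. The $\theta_j$ do not depend on the arrival times in $J$. Hence $F=\mathbb E[\prod_j(1-\theta_j)\mid H,\omega]$, and Jensen's inequality gives
$$
\mathbb E[F^2\mid\omega]\le\mathbb E\Big[\prod_{j\in J}(1-\theta_j)^2\ \Big|\ \omega\Big].
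$$

By Poisson thinning, each side of $J$ has a Poisson number of vertices with mean $D^3(1-e^{-p/4})$, independently of $H-J$. Each side of the core of $H-J$ has mean size $D^3e^{-p/4}$. Thus Step 1 describes the run on $H-J$ before time $t$, with $q+1$ in place of $q$ in (4).

Given this run, the $\theta_j$ are independent. For $\tau<t$, a left vertex has $\theta_j>\tau$ with probability $e^{-pq(\tau)/4}B_{s(\tau)}/D$. The same holds for a right vertex with $A$ in place of $B$. Now use $1-(1-\theta)^2=\int_0^\theta2(1-\tau)\,d\tau$, the Poisson generating function, and $e^{-pq(\tau)/4}=e^{p/4}s'(\tau)$. The conditional mean of the product equals
$$
\exp\Big(-2D^2(e^{p/4}-1)\int_0^t(1-\tau)\,d\Gamma_{s(\tau)}\Big)\le\exp\Big(-\frac12\int_0^t(1-\tau)\,d\Gamma_{s(\tau)}\Big).
$$

On the event in (10), Lemma A.1(i) and (8) give $\Gamma_{s(\tau)}\ge2\log(D\tau/4)$. Integrating by parts,
$$
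\frac12\int_0^t(1-\tau)\,d\Gamma_{s(\tau)}=\frac{1-t}2\,\Gamma_{s(t)}+\frac12\int_0^t\Gamma_{s(\tau)}\,d\tau\ge\log\frac{Dt}4-1.
$$
Off that event the product is at most $1$. So $\mathbb E[F^2\mid\omega]\le4e/(Dt)+3/D$, which proves (11).

If $o$ is accepted, then it is open and no vertex of $J$ was accepted earlier. Hence $\pi_o$ is at most the average of $\mathbf 1\{o\text{ is open}\}F$ over $\omega$. Being open depends only on $\omega$, which is independent of $H$. Minkowski's inequality, (7) and (11) give
$$
(\mathbb E\pi_o^2)^{1/2}\le\int_0^1\Big(e^{-50Dt}+\frac4r\Big)\sqrt{\frac{14}{Dt}}\,dt\le\frac CD. \qquad\blacksquare
$$

#### Step 5: Fixing the graph

We must check that the fluctuation in Lemma A.2 comes from the arrival times and not from $H$. By Lemma 4.1(a), deleting one vertex changes $\mathbb E[Q\mid H]$ by at most $1$.

Condition on the two core sizes, and assign each random pair to one of its core endpoints. Resampling the pairs assigned to one vertex changes $\mathbb E[Q\mid H]$ by at most $2$. By the Efron–Stein inequality, its conditional variance is at most twice the number of core vertices. Its conditional mean is $1$-Lipschitz in each of the two independent Poisson sizes, and so has variance at most $2D^3$. Therefore
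$$
\operatorname{Var}\big(\mathbb E[Q\mid H]\big)\le6D^3=o(g^2).
$$
With Lemma A.2, this gives a constant $c_1>0$ such that, for large $r$,
$$
\mathbb E\Big|\sum_{\text{probes}}(X_i-\pi_i)\Big|=\mathbb E\big|Q-\mathbb E[Q\mid H]\big|\ge c_1g.
$$

By Lemma A.3, the probes with $\pi_i>K/D$ contribute at most
$$
2\,\mathbb E\sum_{\text{probes}}\pi_i\mathbf 1\{\pi_i>K/D\}\le\frac{2D}K\sum_{\text{probes}}\mathbb E\pi_i^2\le\frac{Cg}K.
$$
Choose the constant $K$ so that this is at most $c_1g/2$. Put $y_i=D\pi_i/K$ for the probes with $\pi_i\le K/D$, and $y_i=0$ for all other vertices. Then $y_i\in[0,1]$ and
$$
\mathbb E\Big|\sum_iy_i\Big(\frac{X_i}{\pi_i}-1\Big)\Big|\ge\frac{c_1gD}{2K}.
$$
Given any $H$, the corresponding conditional expectation is at most $2gD$. The graphs that violate the size or degree bound therefore contribute $o(gD)$. So some graph that satisfies both bounds has conditional expectation at least $c_1gD/(4K)\ge c_0D^3$. ∎

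### A.4 Proof of Theorem 4.5

Let $r\ge0$ be the largest integer with $102r^2\le\Delta$ and $4r^6\le n/2$. If Proposition 4.4 applies to $r$, take $H$ and $y$ from it. Otherwise $\min\{n,\Delta^3\}\le C$, and we take $H$ to be a single edge with $y=(1,0)$.

Let $H$ have $\ell$ vertices and maximum degree $\Delta_H$, and put $\zeta=\sum_{i\in H}y_i(X_i/\pi_i-1)$. Note that $\mathbb E|\zeta|\le2\ell$. In both cases it follows that
$$
\mathbb E|\zeta|\ge c\ell,\qquad cn\delta\le\ell\le n/2,\qquad(\Delta_H+1)^3\le C\ell.
$$
Let $G$ consist of $k=2\lfloor n/(2\ell)\rfloor$ disjoint copies $H_1,\dots,H_k$ of $H$, together with isolated vertices. Then $n/2\le k\ell\le n$. The corresponding copies $\zeta_1,\dots,\zeta_k$ of $\zeta$ are independent.

For a vector $x$, let $\mathbb T_x$ be the table with $Y_i(1,0)=x_i$ and all other entries zero. Under this table $Y_i^{obs}=x_iZ_i$.

(a) Let $\hat\beta$ be additive, with risk $\rho^2$. Put $w_i=\frac12n\pi_i\big(h_i(1,1,0,1)-h_i(1,1,0,0)\big)$. For $x\in\{0,1\}^n$, with the same run and assignment under both tables,
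$$
\hat\beta(\mathbb T_x)-\hat\beta(\mathbb T_0)=\frac1n\sum_ix_iw_i\frac{2Z_i}{\pi_i}.
$$
This difference estimates $n^{-1}\sum_ix_i$ with root mean squared error at most $2\rho$. Given the run, $2Z_i$ has mean $X_i$. By Jensen's inequality,
$$
\mathbb E\Big(\sum_ix_i\Big(\frac{w_iX_i}{\pi_i}-1\Big)\Big)^2\le4n^2\rho^2. \tag{12}
$$
The left side is convex in $x$, so (12) holds on all of $[0,1]^n$.

Take $x$ to be the indicator of $\{w_i>1\}$, and then of $\{w_i<1\}$. Bounding the squared mean by (12) gives $\sum_i|w_i-1|\le4n\rho$.

Next take $x=y$ on every copy and $x=0$ elsewhere. The variables $\zeta_j'=\sum_{i\in H_j}y_iw_i(X_i/\pi_i-1)$ are independent and centered, so (12) gives $\sum_j\operatorname{Var}\zeta_j'\le4n^2\rho^2$. Also $\mathbb E|\zeta_j-\zeta_j'|\le2\sum_{i\in H_j}|w_i-1|$. By the Cauchy–Schwarz inequality,
$$
cn\le\sum_j\mathbb E|\zeta_j|\le\sum_j\mathbb E|\zeta_j'|+8n\rho\le(2\sqrt k+8)\,n\rho.
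$$
Hence $\rho^2\ge c/k\ge c\ell/n\ge c\delta$.

(b) Take $x=y$ on the odd copies, $x=-y$ on the even copies, and $x=0$ elsewhere. Then $\beta=0$. Given the run, $n\hat\beta_{HT}$ has mean $\sum_{j\le k/2}\xi_j$, where $\xi_j=\zeta_{2j-1}-\zeta_{2j}$. The $\xi_j$ are independent and symmetric, and $\mathbb E|\xi_j|\ge\mathbb E|\zeta|$. The inequalities of Jensen, Khintchine and Cauchy–Schwarz give
$$
\mathbb E|\hat\beta_{HT}|\ge\frac cn\,\mathbb E\Big(\sum_j\xi_j^2\Big)^{1/2}\ge\frac{c\,\ell\sqrt k}n\ge c\sqrt{\ell/n}.
$$
Theorem 4.2 gives $\mathbb E\hat\beta_{HT}^2\le8(\Delta_H+1)^3/n\le C\ell/n$. The Paley–Zygmund inequality now proves the claim for HT.

Under this table the Hájek estimator equals $\hat\beta_{HT}/S$, where $S=\frac2n\sum_iZ_i/\pi_i$ has mean one. By Markov's inequality, $\mathbb P(S>K)\le1/K$. Taking $K$ to be a large constant proves the claim for Hájek. ∎

### A.5 Proof of Theorem 5.1

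The deleted sets partition the population. So $\sum_iW_iy_i-\sum_iy_i$ is the sum, over the steps of the run, of
$$
\xi=\sum_{u\in N_R(v)}(y_v-y_u),
$$
where $v$ is the ego chosen from $R$. When we average over $v\in R$, each edge appears twice with opposite signs. These terms are therefore martingale differences, and $\mathbb EW_i=1$.

By Lagrange's identity,
$$
\xi^2=d_R(v)\sum_{u\in N_R(v)}(y_v-y_u)^2-\sum_{\{u,u'\}\subseteq N_R(v)}(y_u-y_{u'})^2.
$$
Keep only the adjacent pairs in the last sum, and average over $v$. This gives
$$
\mathbb E[\xi^2\mid R]\le\sum_{ij\in E(R)}\frac{d_R(i)+d_R(j)-|N_R(i)\cap N_R(j)|}{|R|}\,(y_i-y_j)^2.
$$
By (3), each coefficient is the probability that the edge disappears at this step. Each edge disappears once, so summing over the steps proves the variance inequality.

Taking $y$ to be the indicator of $i$ gives $\mathbb EW_i^2\le d_i+1$. Finally, use (1) with $(\beta_i-\beta_j)^2\le2\beta_i^2+2\beta_j^2$ and $\beta_i^2+\sigma_i^2\le4$:
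$$
n^2\operatorname{Var}(\hat\beta_{del})\le2\sum_i(d_i+1)(\beta_i^2+\sigma_i^2)\le8n(\bar d+1). \qquad\blacksquare
$$

### A.6 Proof of Theorem 2.1

For additive estimators, the lower bound is Theorem 4.5(a). The upper bound follows from Theorem 4.2 when $\Delta^3\le n$. Otherwise use the zero estimator, whose risk is at most $4$.

For unrestricted estimators, the upper bound is Theorem 5.1. The lower bound is a standard Bayes argument. Let $G$ be a disjoint union of $k=\lceil n/(\Delta+1)\rceil\le2n/3$ cliques, each of size at most $\Delta+1$. Draw $\theta$ uniformly from $[0,1]$, draw the $x_i$ independently from Bernoulli$(\theta)$, and use the table $\mathbb T_x$.

The experiment reveals $j\le k$ of the $x_i$. The posterior variance of $\beta$ is at least $((n-j)/n)^2\ge1/9$ times that of $\theta$. Given $j$, the posterior variance of $\theta$ has mean $1/(6(j+2))$. So every estimator has risk at least $1/(54(k+2))\ge c\Delta/n$. ∎
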